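# The Statistical Price of Width in Node-Sparse Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node sparsity is meant to prune networks that are too wide, yet its guarantees for general Lipschitz activations become void once the width $p$ reaches the sample size $n$. We determine what width really costs in this setting, up to numerical constants and at every depth. The worst-case effective noise per sample grows like $\sqrt{p/(n\log p)}$ and levels off at $1/\log n$. The worst-case minimax prediction error is $\min\{(p/n)^{2/3},1/\log^2 n\}$. The node-sparse estimator is consistent at every width, but it attains this rate if and only if $p\lesssim n/\log^3 n$, however it is tuned. The key tool is an entropy bound that contains neither the depth nor logarithmic factors.

**Index Terms:** Sparsity, Effective Noise, Metric Entropy, Minimax Rates

## I. Introduction

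Group-lasso regularization removes entire nodes from a network and thereby lets the data choose the width (Alvarez and Salzmann, 2016). Lederer (2022) established prediction guarantees for this approach. They hold for all activation functions that are 1-Lipschitz maps between Euclidean spaces and fix the origin. This includes activations that couple the nodes of a layer, such as pooling, sorting, or a frozen 1-Lipschitz subnetwork. For normalized inputs, the rate is

$$\sqrt{\frac{mlp\,(\log[2mn\overline p])^3}{n}},\tag{1}$$

with $m$ outputs, $l$ hidden layers, maximal width $p$, and $\overline p$ parameters. That paper concludes that node sparsity on its own suits only networks with $p\ll n$. But (1) is merely an upper bound, which raises a question: *how much does width actually cost under node sparsity?*

Two lines of research bear on this question. The first gives width-free bounds for coordinatewise activations (Golowich et al., 2018; Sellke, 2023; arXiv:2612.08890). Theorem 2 of Golowich et al. (2018) covers node-sparse ReLU networks, for example, but its proof does not apply to coupled nodes. The second line studies general Lipschitz activations under Frobenius-norm constraints. Daniely and Granot (2022) show that width can matter when norms are measured from an initialization. Magen and Shamir (2023), the work closest to ours, show that the sample complexity at accuracy $\epsilon$ and unlimited width is $\exp[\widetilde\Theta(\epsilon^{-2})]$. For node-sparse networks, this implies a width-free complexity bound of roughly $1/\sqrt{\log n}$. Neither line provides matching bounds for node sparsity.

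We provide such bounds. For one output, the worst-case orders are as follows, at every depth.

| Width | Effective noise$/n$ | Minimax error | Best-tuned node-sparse estimator |
|---|---|---|---|
| $p\le n/\log^3n$ | $\sqrt{p/(n\log[2p])}$ | $(p/n)^{2/3}$ | $(p/n)^{2/3}$ |
| $n/\log^3n\le p\le n/\log n$ | $\sqrt{p/(n\log n)}$ | $1/\log^2n$ | $\sqrt{p/(n\log n)}$ |
| $p\ge n/\log n$ | $1/\log n$ | $1/\log^2 n$ | $1/\log n$ |

*Outline of the paper.* Section II sets up the framework. Section III states the main results. Section IV treats other normalizations of the inputs. Section V discusses implications and limitations. The proofs are in the Appendix.

## II. Node-Sparse Deep Learning

We use the framework of Lederer (2022). The data are $y_i=g_*[x_i]+u_i\in\mathbb R^m$ for $i\in\{1,\dots,n\}$, with fixed inputs $x_i\in\mathbb R^d$. The entries of the noise vectors are independent and satisfy $Ee^{tu_{ik}}\le e^{t^2/2}$ for all $t\in\mathbb R$. "Gaussian noise" means standard normal entries. The networks are

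$$g_\Theta[x]:=\Theta^lf^l\bigl[\Theta^{l-1}\cdots f^1[\Theta^0x]\bigr],$$

with $l\ge1$ hidden layers. The activations $f^j:\mathbb R^{p^j}\to\mathbb R^{p^j}$ are fixed and known, satisfy $f^j[0]=0$, and are 1-Lipschitz in the Euclidean norm.

Let $\|A\|_{2,1}$ be the sum of the Euclidean norms of the columns of $A$, and let $\mathcal M:=\{\Theta:\max_{j<l}\|\Theta^j\|_{2,1}\le1\}$. The *node-sparse estimator* with tuning parameter $r\ge0$ is

$$\widehat\Theta\in\operatorname*{arg\,min}_{\Theta\in\mathcal M}\Bigl\{\sum_{i=1}^n\|y_i-g_\Theta[x_i]\|_2^2+r\|\Theta^l\|_{2,1}\Bigr\}.\tag{2}$$

We write $\|g\|_n^2:=\sum_i\|g[x_i]\|_2^2/n$, with inner product $\langle\cdot,\cdot\rangle_n$. The prediction error is $\operatorname{err}[\Theta]:=\|g_\Theta-g_*\|_n^2$.

Let $\mathcal G$ be the class of single-output networks with $\Theta\in\mathcal M$ and $\|\Theta^l\|_{2,1}\le1$. The *effective noise* is

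$$r^\circ:=2\sup_{g\in\mathcal G}\Bigl\|\sum_{i=1}^nu_i\,g[x_i]\Bigr\|_2 .$$

For $m=1$, this is Lederer's $r^*_{\rm node}$. For general $m$, it is the dual-norm version that is also described in that paper. Lederer (2022, Theorem 1 and its extension to general norms) shows that $r\ge r^\circ$ implies

$$\operatorname{err}[\widehat\Theta]\le\inf_{\Theta\in\mathcal M}\Bigl\{\operatorname{err}[\Theta]+\frac{2r}{n}\|\Theta^l\|_{2,1}\Bigr\}.\tag{3}$$

Given $n$, $p$, and $l$, a *configuration* is a choice of $d$, of widths $p^1,\dots,p^l\le p$, of activations, and of inputs with $\|x_i\|_2\le1$. The letters $c$ and $C$ denote positive numerical constants that can change from line to line, and $\asymp$ denotes equality up to such constants.

## III. Sharp Statistical Guarantees

We start with the size of the class. Let $H[\epsilon]$ be the logarithm of the smallest number of $\|\cdot\|_n$-balls of radius $\epsilon$ that cover $\mathcal G$.

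**Proposition 1 (Entropy).** *For every configuration and every $\epsilon>0$,*

$$H[\epsilon]\le\min\{Cp/\epsilon,\ e^{C/\epsilon}\}.$$

*Conversely, for all $p$, $l$, and $\epsilon\le c$, there are a sample size and a configuration with $H[\epsilon]\ge c\min\{p/\epsilon,\ e^{c/\epsilon}\}$.*

A single layer already has entropy of order $p/\epsilon$, and covering $l$ layers one after the other would give $l^2p/\epsilon$. The depth disappears because each node-sparse layer compresses the input ball, which makes the following layers cheaper to describe.

Now define

$$\rho:=\min\Bigl\{\sqrt{\frac{p}{n\log[2p]}},\ \frac1{\log[2n]}\Bigr\}.$$

**Theorem 1 (Effective Noise).** *For every configuration and every $t\ge1$, it holds with probability at least $1-e^{-t^2}$ that*

$$\frac{r^\circ}{n}\le C\Bigl(\rho+\frac{\sqrt m+t}{\sqrt n}\Bigr).$$

*Conversely, for Gaussian noise, $n\ge64$, and all $p$, $l$, $m$, some configuration with $d\le C\log n$ satisfies $Er^\circ/n\ge c(\rho+\sqrt{m/n})$.*

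Compared with (1), the depth is gone, and the outputs enter additively. The width cannot be removed, but its price is $\sqrt{p/\log p}$, and this price stops growing at $p\asymp n/\log n$.

We next ask how well any estimator can do.

**Theorem 2 (Minimax Rate).** *For $m=1$, Gaussian noise, $n\ge64$, and all $p$ and $l$,*

$$\sup_{\text{configurations}}\ \inf_{\widehat g}\ \sup_{g_*\in\mathcal G}E\|\widehat g-g_*\|_n^2\ \asymp\ \min\Bigl\{\Bigl(\frac pn\Bigr)^{2/3},\ \frac1{\log^2n}\Bigr\}.$$

The rate of the estimator (2) turns out to be $\chi:=\min\{(p/n)^{2/3},\rho\}$.

**Theorem 3 (Rate of the Node-Sparse Estimator).** *Let $m=1$ and $n\ge64$.*

*(i) For every configuration, every $g_*$, and every $r\ge Cn\chi$, it holds with probability at least $1-1/n$ that*

$$\operatorname{err}[\widehat\Theta]\le\inf_{\Theta\in\mathcal M}\Bigl\{2\operatorname{err}[\Theta]+\frac{3r}n\|\Theta^l\|_{2,1}\Bigr\}+C\chi .$$

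*(ii) For Gaussian noise and all $p$ and $l$, there are a configuration and a $g_*\in\mathcal G$ with the following property. With a probability that tends to one as $n\to\infty$, uniformly in $p$ and $l$, all solutions of (2) for all $r\ge0$ satisfy $\operatorname{err}[\widehat\Theta]\ge c\chi$.*

For $g_*\in\mathcal G$ and $r=Cn\chi$, the error is therefore at most $C/\log n$, regardless of width, depth, and input dimension. The estimator attains the rate of Theorem 2 exactly when $p\lesssim n/\log^3n$. Well below this threshold, our tuning parameter is much smaller than the worst-case effective noise. Well above it, not even a tuning parameter chosen with knowledge of $g_*$ closes the gap. Gaps of this kind between least squares and minimax rates go back to Birgé and Massart (1993).

## IV. Outlook: Other Input Normalizations

Lederer (2022) normalizes the inputs by $\overline v_2:=(\sum_i\|x_i\|_2^2/n)^{1/2}$ for node sparsity and reserves the smaller sup-norms for connection sparsity. Both types of normalization can be handled here.

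**Proposition 2 (Input Normalizations).** *Let $n\ge64$.*

*(i) For arbitrary inputs, it holds with probability at least $1-1/n$ that*

$$\frac{r^\circ}n\le C\overline v_2\sqrt{\log n}\,\Bigl(\rho+\sqrt{\frac{m+\log n}n}\Bigr).$$

*(ii) Let $m=1$, let the noise be Gaussian, and fix $d$ with $C\log n\le d\le2^n$. If configurations are only required to satisfy $\|x_i\|_\infty\le1$, then for all $p$ and $l$,*

$$\sup_{\text{configurations}}\frac{Er^\circ}n\asymp\min\Bigl\{\sqrt{\frac pn},\frac1{\sqrt{\log n}}\Bigr\}+\sqrt{\frac{\log d}n}.$$

Up to a constant, the bound in (i) never exceeds $\overline v_2$ times (1). Part (ii) shows that node sparsity does not need Euclidean bounds on the inputs at all.

## V. Discussion

For general Lipschitz activations, width has a polynomial price under node sparsity, but it never destroys consistency. Depth has no price in our worst-case rates.

The results also show that the direction of the grouping matters. The estimator (2) groups the weights that *leave* a node. If one groups the weights that *enter* a node instead, the covering bound of Bartlett et al. (2017) depends on the width only logarithmically, for the same activations. Our lower bounds rule out such a result for outgoing groups.

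Our theory has several limitations. First, the lower bounds concern the worst case. They use one convex, nonnegative-homogeneous activation with exponentially many linear pieces, followed by ReLU layers, and an input dimension that grows with $n$. Specific activations can behave much better. Second, the numerical constants are not optimized and are far too large for calibrating $r$. Third, we consider global optima and in-sample errors, and Theorems 2 and 3 concern one output.

## Appendix

We first establish auxiliary results and then prove the statements of the main text. Balls are closed, $B$ denotes a Euclidean unit ball, and a matrix is *feasible* if its $\|\cdot\|_{2,1}$-norm is at most one. The singular values of a feasible matrix sum to at most one, so all layers are 1-Lipschitz.

We use three standard facts.

- A ball of radius $R$ in dimension $k$ can be covered by $(1+2R/\epsilon)^k$ balls of radius $\epsilon$. The unit sphere has a $1/2$-net of at most $5^k$ points.
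- The centers of a cover can be moved into the covered set at the cost of doubling the radius.
- The cube $\{0,1\}^k$ contains at least $e^{k/8}$ points with mutual Hamming distances at least $k/4$ (Gilbert–Varshamov).

### A. Covering Lemmas

The first lemma is a vector-valued version of a bound of Ball and Pajor (1990).

**Lemma 1 (One Layer).** *Let $h$ be a vector-valued function with $\|h\|_n\le\gamma$. The class of all $Ah$, with $A$ feasible and having $q$ rows, has entropy at most $Cq\gamma/\epsilon$ at radius $\epsilon$.*

*Proof.* We can assume that $\gamma=1$ and $\epsilon<1$. Order the coordinates by decreasing norm, so that $\|h_k\|_n\le k^{-1/2}$. Split $Ah$ into the contributions of the blocks $2^j\le k<2^{j+1}$, $j\ge0$.

The convex hull of a $1/2$-net of the unit sphere in $\mathbb R^q$ contains $B/2$. Hence, the contribution of block $j$ lies in the convex hull of the functions $2wh_k$, with $w$ in the net and $k$ in the block. There are at most $M:=5^q2^j$ such functions, each of norm at most $2^{1-j/2}$. By Maurey's sampling argument (Pisier, 1981), every point of the hull is within $2^{1-j/2}/\sqrt\nu$ of an average of $\nu$ of them. For $1\le\nu\le2^j$, the number of averages is at most $\binom{M+\nu-1}{\nu}\le(2eM/\nu)^\nu$. Block $j$ thus has a cover with

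$$\text{radius }\ 2^{1-j/2}/\sqrt\nu\qquad\text{and entropy at most }\ \nu\bigl(4q+\log[2^j/\nu]\bigr).$$

Fix an integer $t\ge0$. For $j\le t$, take $\nu=2^j$, which gives radius $2^{1-j}$. The block and its cover lie in a space of dimension at most $q2^j$. We can therefore refine the cover to radius $2^{j-2t}$, with total entropy at most $Cq2^j(1+t-j)$.

For $j=t+k$ with $k\ge1$, take $\nu=\lfloor2^{t-k/2}\rfloor$, and use the single center $0$ if $\nu=0$. The radius is at most $C2^{-t-k/4}$, and the entropy is at most $C2^{t-k/2}(q+k)$.

Summing over the blocks gives radius $C2^{-t}$ and entropy $Cq2^t$. Choose the smallest $t$ that makes this radius at most $\epsilon$. ∎

**Lemma 2 (Images of Balls).** *Let $A$ be feasible and $\delta\in(0,1]$.*

*(a) The set $AB$ can be covered by at most $e^{3/\delta}$ balls of radius $\delta$.*

*(b) Either $\|A\|_{\rm op}\le1-\delta$, or $AB$ can be covered by at most $2/\delta$ balls of radius $2\delta$.*

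*Proof.* The set $AB$ is an ellipsoid with semiaxes $\sigma_1\ge\sigma_2\ge\cdots$ and $\sum_k\sigma_k\le1$.

(a) Projecting onto the axes with $\sigma_k>\delta/2$ moves each point by at most $\delta/2$. Take a maximal $\delta/2$-separated subset of the projected ellipsoid $\mathcal E$. The balls of radius $\delta/4$ around its points have disjoint interiors and lie in $\frac32\mathcal E$. Comparing volumes and using $t\le e^{t/2}$ bounds their number by $\prod_{k:\sigma_k>\delta/2}(6\sigma_k/\delta)\le e^{3/\delta}$.

(b) If $\sigma_1>1-\delta$, then $\sigma_2<\delta$. So $AB$ lies within $\delta$ of a segment of length at most $2$, which is covered by $\lceil1/\delta\rceil$ balls of radius $\delta$. ∎

Such covers *multiply*. Suppose that a set $S$ is covered by $N$ balls of radius $R$, and $AB$ by $N'$ balls of radius $R'$. Then $f[AS]$ is covered by $NN'$ balls of radius $RR'$ for every 1-Lipschitz $f$. The choice $N'=1$, $R'=\|A\|_{\rm op}$ is always available. Douady and Oesterlé (1980) iterate covers in this way to bound dimensions of attractors.

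The next lemma is due to Kolmogorov and Tikhomirov (1959). We include its short proof.

**Lemma 3 (Lipschitz Functions).** *Let $S\subset\mathbb R^q$ be connected, contain $0$, and be covered by $N$ balls of radius $\epsilon$. The 1-Lipschitz functions $\phi:\mathbb R^q\to\mathbb R$ with $\phi[0]=0$ have a $3\epsilon$-cover of size at most $5^N$ in the sup-norm on $S$.*

*Proof.* Discard the balls that miss $S$. The intersection graph of the others is connected. Label $\phi$ by the integers $\lfloor\phi[z]/\epsilon\rfloor$ at the centers $z$. There are at most three possibilities at a ball that contains $0$, and at most five at each step along a spanning tree. Functions with equal labels differ by at most $3\epsilon$ on $S$. ∎

### B. A Network That Stores Labels

The idea of storing labels in a weight column and reading them out through a Lipschitz or max-linear function appears in Magen and Shamir (2023). We let many columns share one address mechanism. The addresses then cost norm of order $\log q$ once, and each further unit of norm stores order $q$ labels.

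**Lemma 4 (Storage).** *Let $1\le q\le p$ and $s\ge\log_2[2q]$ be integers, and set $\mu:=1/(120s)$. For every $l$, there are nonnegative-homogeneous activations, a dimension $d\le11s$, a coordinate vector $e_0$, and $N\in[qs/26,qs]$ points of the unit ball orthogonal to $e_0$ such that:*

*(a) every pattern in $\{0,\mu\}^N$ is attained on these points by some $g\in\mathcal G$ that vanishes on $\mathbb Re_0$;*

*(b) some $g_\dagger\in\mathcal G$ vanishes on these points and satisfies $g_\dagger[ae_0]=a/2$ for all $a\ge0$.*

*Proof.* We take $f^1=(F,0,\dots,0)$ with $F\ge0$ and ReLU in the other layers. One unit weight per layer passes $F[\Theta^0x]$ on to the output. The coordinate $e_0$ is additional to those described below, and its column is zero in (a).

If $q<26$, let $F[z]:=\max\{0,z_1\}$ and take the points $e_1,\dots,e_s$. For (a), write the pattern into the first row of $\Theta^0$. For (b), use the single weight $1/2$ on $e_0$.

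Otherwise, let $Q=2^b$ be the largest power of two with $Q\le q/13$, so that $1\le b\le s$. By Gilbert–Varshamov, there are normalized sign vectors $\xi_1,\dots,\xi_Q\in\mathbb R^{8b}$ and $w_\omega\in\mathbb R^{8Q}$, $\omega\in\{0,1\}^Q$, such that distinct vectors of the same family have inner product at most $1/2$. Define

$$F[w,\xi,t]:=\frac13\max\Bigl\{0,\ \max_{(\omega,i):\,\omega_i=1}\Bigl(\langle w_\omega,w\rangle+\langle\xi_i,\xi\rangle-\frac32t\Bigr)\Bigr\}.$$

This function uses $8Q+8b+1\le13Q\le p$ nodes. It is convex, nonnegative homogeneous, and 1-Lipschitz. At the point $(w_\omega,\xi_i,1)$, the pair $(\omega,i)$ contributes $1/2$ to the inner maximum if it is present, and every other pair contributes at most $0$. Hence, $F[w_\omega,\xi_i,1]=\omega_i/6$.

Take the $N:=Qs$ points $(e_k,\xi_i,1)/2$ with $k\le s$ and $i\le Q$. Given $\omega^1,\dots,\omega^s\in\{0,1\}^Q$, let $\Theta^0$ be $1/(10s)$ times the block-diagonal matrix with blocks $(w_{\omega^1},\dots,w_{\omega^s})$, $I_{8b}$, and $1$. It is feasible because $s+8b+1\le10s$. The network's value at the point $(k,i)$ is $\mu\omega_i^k$, which proves (a). For (b), let the only nonzero column be that of $e_0$, equal to $(0,0,-1)$. ∎

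If $N\le n/2$, we form the *replicated design*. Each of the $N$ points is repeated $n_0:=\lfloor n/(2N)\rfloor\ge n/(4N)$ times. The remaining inputs, at least $n/2$ of them, equal $ae_0$ for some $a\in[0,1]$.

For scalar Gaussian noise, let $Z_1,\dots,Z_N$ be the standardized sums of the noise at the $N$ points. These are independent standard normal variables. Let $g_0$ be the network from (a) that equals $\mu$ exactly where $Z_\nu>0$. Then

$$\|g_0\|_n\le\mu\qquad\text{and}\qquad\langle u,g_0\rangle_n\ge\frac\mu2\sqrt{\frac Nn}\cdot\frac1N\sum_{\nu=1}^N\max\{Z_\nu,0\}.\tag{4}$$

In the lower bounds of Sections D–G, we use

$$q:=\min\Bigl\{p,\Bigl\lfloor\frac n{4\log_2[2n]}\Bigr\rfloor\Bigr\}.\tag{5}$$

### C. Proof of Proposition 1

Since $H$ is nonincreasing and vanishes on $[1,\infty)$, the first upper bound follows once we show that $H[C\epsilon]\le Cp/\epsilon$ for $\epsilon=2^{-20J}$ and all integers $J\ge1$. Set

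$$K:=2^J+40,\qquad\gamma_j:=2^{-\min\{j,2J\}},\qquad\epsilon_j:=\epsilon\sqrt{\gamma_j}.$$

Then $\sum_{j<K}\sqrt{\gamma_j}\le25$. Appending layers of width one with identity activation does not shrink $\mathcal G$, so we can assume that $l\ge K$. Write $h^0[x]:=x$ and $h^{j+1}:=f^{j+1}[\Theta^jh^j]$.

*Step 1: the first $K$ layers.* We construct feasible approximations $\widetilde\Theta^0,\widetilde\Theta^1,\dots$ one layer at a time, as in Bartlett et al. (2017). Suppose that the first $j$ of them have been chosen, and let $\widetilde h^j$ be their feature map.

Apply Lemma 2(a) with $\delta=1/2$ to the first $\min\{j,2J\}$ layers, noting that $e^6<2^9$. Since covers multiply, $\widetilde h^j[B]$ is covered by at most $2^{18J}$ balls of radius $\gamma_j$. On the inputs, we can therefore write $\widetilde h^j=v+v'$, where $v$ takes at most $2^{18J}$ values, $\|v\|_n\le2$, and $\|v'\|_n\le\gamma_j$.

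As $A$ ranges over the feasible matrices, $Av$ stays in a ball of radius $2$ in dimension at most $p2^{18J}$. Lemma 1 applies to $Av'$. Hence, the class of all $A\widetilde h^j$ has an $\epsilon_j$-cover, with centers in the class, of entropy at most

$$CpJ2^{18J}+Cp\sqrt{\gamma_j}/\epsilon .$$

Choose $\widetilde\Theta^j$ from this cover such that $\|(\Theta^j-\widetilde\Theta^j)\widetilde h^j\|_n\le\epsilon_j$. The Lipschitz property of the layers gives

$$\|h^{j+1}-\widetilde h^{j+1}\|_n\le\|h^j-\widetilde h^j\|_n+\epsilon_j.$$

Thus, $\|h^K-\widetilde h^K\|_n\le25\epsilon$. The logarithm of the number of possible sequences of approximations is at most $CpKJ2^{18J}+Cp/\epsilon\le Cp/\epsilon$.

*Step 2: the remaining layers.* This step refines the observation of Golowich et al. (2018) that deep norm-bounded networks contain a layer of nearly rank one. Fix a sequence from Step 1. The set $S:=\widetilde h^K[B]$ is connected and contains $0$. Apply Lemma 2(b) with $\delta=2^{-J/2}$ to each of the $K$ matrices.

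If at least $40$ of them satisfy the second alternative, then $S$ is covered by at most $(2/\delta)^{40}=2^{40}/\epsilon$ balls of radius $2^{40}\epsilon$. Otherwise, at least $2^J$ of them have operator norm at most $1-\delta$, and $S$ lies in one ball of radius $\exp[-2^{J/2}]\le C\epsilon$.

Every $g\in\mathcal G$ has the form $\phi\circ h^K$ with $\phi$ 1-Lipschitz and $\phi[0]=0$. It is therefore within $25\epsilon$ of $\phi\circ\widetilde h^K$. In both cases above, Lemma 3 covers the latter functions at radius $C\epsilon$ with entropy $C/\epsilon$. This proves the first upper bound.

*Step 3: the width-free bound.* Following Magen and Shamir (2023), we reduce the rank of the first layer and treat the rest as one Lipschitz function. Let $\epsilon\le1$ be arbitrary, and write $g[x]=\phi[\Theta^0x]$.

At most $k:=\lceil\epsilon^{-2}\rceil$ input coordinates have $\|\cdot\|_n$-norm larger than $\epsilon$. Setting the other columns of $\Theta^0$ to zero changes $g$ by at most $\epsilon$. Expressing the remaining columns in an orthonormal basis of their span gives a function $\psi[Ax]$, where $A\in\mathbb R^{k\times d}$ is feasible, $\psi$ is 1-Lipschitz, and $\psi[0]=0$.

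Cover the maps $Ax$ by Lemma 1, with feasible centers. For each center, cover the functions $\psi$ by Lemmas 2(a) and 3. This yields $H[5\epsilon]\le C\epsilon^{-3}+2e^{3/\epsilon}$, which implies the second upper bound.

*Step 4: the lower bound.* Apply Lemma 4 with $s:=\lfloor1/(600\epsilon)\rfloor$ and $q:=\min\{p,2^{s-1}\}$, and use each point once. Gilbert–Varshamov gives $e^{N/8}$ networks with mutual distances at least $\mu/2>2\epsilon$. Hence, $H[\epsilon]\ge N/8\ge cqs$. ∎

### D. Proof of Theorem 1

We use the following form of Dudley's inequality. Consider scalar noise and a class $\mathcal F$ with entropy $H_{\mathcal F}$ and $\|g\|_n\le R$ for all $g\in\mathcal F$. For $\alpha\in[0,R]$ and $t\ge1$, it holds with probability at least $1-e^{-t^2}$ that

$$\sup_{g\in\mathcal F}|\langle u,g\rangle_n|\le C\Bigl(\alpha+\frac1{\sqrt n}\int_\alpha^R\sqrt{H_{\mathcal F}[\epsilon]}\,d\epsilon+\frac{Rt}{\sqrt n}\Bigr).\tag{6}$$

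This is Vershynin (2018, Theorem 8.1.6) applied to a maximal $4\alpha$-separated subset. The remainder is bounded by the Cauchy–Schwarz inequality and the subgaussian tail bound $\|u\|_n\le C(1+t/\sqrt n)$.

*Upper bound.* Take $\mathcal F=\mathcal G$ and $R=1$, and let $C_0$ be the constant of Proposition 1. For $\epsilon\ge2C_0/\log[2p]$, we have $H[\epsilon]\le\sqrt{2p}$. Using $H[\epsilon]\le C_0p/\epsilon$ below this point gives

$$\int_0^1\sqrt{H[\epsilon]}\,d\epsilon\le C\sqrt{p/\log[2p]}+(2p)^{1/4}\le C\sqrt{p/\log[2p]}.$$

Alternatively, take $\alpha=\min\{1,2C_0/\log[2n]\}$. Then $H\le\sqrt{2n}$ on $[\alpha,1]$, and the first two terms in (6) are at most $C/\log[2n]$. The better of the two choices proves the claim for $m=1$.

For general $m$, we have $\|z\|_2\le2\max_w\langle w,z\rangle$, where $w$ ranges over a $1/2$-net of the sphere with at most $5^m$ points. Apply the scalar bound to each noise sequence $\langle w,u_i\rangle$, with $t^2+2m$ in place of $t^2$, and take a union bound.

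*Lower bound.* Take $q$ from (5) and $s:=\lceil\log_2[2q]\rceil$, so that $N\le qs\le n/2$. Use the replicated design with $a=1$. Inequality (4), applied to the first noise coordinate, gives $Er^\circ/n\ge c\sqrt{q/(sn)}$. This is at least $c\sqrt{p/(n\log[2p])}$ if $q=p$ and at least $c/\log n$ otherwise. The network $g_\dagger$ gives $Er^\circ\ge c\sqrt{nm}$ in the same configuration. ∎

### E. Proof of Theorem 2

*Upper bound.* Let $\widehat g$ be the least-squares fit among the centers of a minimal $\epsilon$-cover of $\mathcal G$. Comparing it with the center closest to $g_*$ gives

$$\|\widehat g-g_*\|_n^2\le\epsilon^2+\frac{2Z}{\sqrt n}\bigl(\|\widehat g-g_*\|_n+\epsilon\bigr),$$

where $Z$ is the largest absolute value of at most $e^{H[\epsilon]}$ standard normal variables. The risk is thus at most $C(\epsilon^2+(1+H[\epsilon])/n)$. Take $\epsilon=(p/n)^{1/3}$ or $\epsilon=2C_0/\log[2n]$.

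*Lower bound.* Take $q$ from (5) and

$$s:=\bigl\lceil\max\{\log_2[2q],(n/q)^{1/3}\}\bigr\rceil,\qquad\text{so that}\qquad qs\le n/2\quad\text{and}\quad qs^3\ge n.\tag{7}$$

Use the replicated design, and draw $g_*$ uniformly from the $2^N$ networks of Lemma 4(a). The problem splits into $N$ independent problems of estimating a mean in $\{0,\mu\}$ from $n_0$ Gaussian observations. By (7), $n_0\mu^2\le1$, so each has Bayes risk at least $c\mu^2$. The total risk is at least

$$c\mu^2\frac{Nn_0}n\ge\frac c{s^2}\ge c\min\Bigl\{\Bigl(\frac qn\Bigr)^{2/3},\frac1{\log^2n}\Bigr\}.$$

This is the claim if $q=p$. Otherwise, $q\ge cn/\log n$, and the right-hand side is at least $c/\log^2n$. ∎

### F. Proof of Theorem 3

Write $\lambda:=r/n$, $\widehat g:=g_{\widehat\Theta}$, and $\widehat\kappa:=\|\widehat\Theta^l\|_{2,1}$.

*Part (i).* Suppose first that $\rho<(p/n)^{2/3}$. Then either $\rho=1/\log[2n]$, or $n\rho^2=p/\log[2p]$ and $p\log^3[2p]>n$. In both cases, $n\rho^2\ge c\log n$. The claim follows from (3) and Theorem 1 with $t^2=\log n$.

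Otherwise, $\chi=\delta^2$ for $\delta:=(p/n)^{1/3}$, and we localize as in van de Geer (2000). The class $\mathcal D:=\mathcal G-\mathcal G$ has entropy at most $Cp/\epsilon$. Apply (6) to $\{g\in\mathcal D:\|g\|_n\le\delta\}$ with $\alpha=0$ and $t^2=\log n$. The supremum is then at most $C\delta^2$ with probability at least $1-1/n$. Since $\mathcal D$ is closed under multiplication by numbers in $[0,1]$, on this event

$$2|\langle u,g\rangle_n|\le C_1\delta(\delta+\|g\|_n)\qquad\text{for all }g\in\mathcal D.$$

Let $\Theta\in\mathcal M$ and $\kappa:=\|\Theta^l\|_{2,1}$. Then $\widehat g-g_\Theta\in(\widehat\kappa+\kappa)\mathcal D$. For $\lambda\ge C_1\delta^2$, the definition of the estimator yields

$$\begin{aligned}\operatorname{err}[\widehat\Theta]&\le\operatorname{err}[\Theta]+2\langle u,\widehat g-g_\Theta\rangle_n+\lambda(\kappa-\widehat\kappa)\\&\le\operatorname{err}[\Theta]+2\lambda\kappa+C_1\delta\Bigl(\operatorname{err}[\widehat\Theta]^{1/2}+\operatorname{err}[\Theta]^{1/2}\Bigr).\end{aligned}$$

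Apply $C_1\delta z\le z^2/3+C\delta^2$ to both square roots and rearrange.

*Part (ii).* The idea is that large tuning parameters erase a weak signal, while small ones let the network store the noise.

Take $q$ and $s$ from (5) and (7), and set $\tau:=\sqrt{q/(sn)}$. Distinguishing the cases $q=p$ and $q<p$ as before shows that $\tau\ge c\chi$. Moreover, (7) gives

$$s\tau\ge\sqrt\tau,\qquad N\ge cn^{1/3},\qquad n\tau\ge cn^{1/3}.$$

By (4) and Chebyshev's inequality, there is a numerical constant $c_1\in(0,1]$ such that $\langle u,g_0\rangle_n\ge c_1\tau$ with probability at least $1-Cn^{-1/3}$. Use the replicated design with $a^2:=c_1^2\tau/2$, and let $g_*:=g_\dagger$. The average $\overline y$ of the responses at $ae_0$ has mean $a/2$ and variance at most $2/n$. So $|\overline y|\le a$ with probability at least $1-Cn^{-1/3}$. We work on the intersection of these two events.

*Case 1: $\lambda>2a^2$.* Let $\beta:=\widehat g[ae_0]$, and let $\theta$ be the norm of the column of $\widehat\Theta^0$ that belongs to $e_0$. Then $|\beta|\le\widehat\kappa\theta a$.

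Form a competitor in $\mathcal M$ by setting this column to zero, dividing the first layer by $1-\theta$, and multiplying the last layer by $1-\theta$. If $\theta=1$, use the zero network. By homogeneity, the competitor vanishes at $ae_0$ and agrees with $\widehat g$ at all other inputs.

In the objective divided by $n$, the loss increases by at most $2|\overline y\beta|\le2a|\beta|$. The penalty decreases by $\lambda\widehat\kappa\theta\ge\lambda|\beta|/a$. Optimality forces $\beta=0$, so that $\operatorname{err}[\widehat\Theta]\ge a^2/8\ge c\tau$.

*Case 2: $\lambda\le2a^2$.* Then $\lambda\le c_1\tau$. The function $t\mapsto\|y-t\widehat g\|_n^2+\lambda t\widehat\kappa$ on $[0,\infty)$ is minimal at $t=1$. Its derivative vanishes there, which shows that the optimal value is $\|y\|_n^2-\|\widehat g\|_n^2$.

Since $\langle y,g_0\rangle_n=\langle u,g_0\rangle_n$, the network $tg_0$ has value at most $\|y\|_n^2-c_1\tau t+\mu^2t^2$. Minimizing over $t\ge0$ gives

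$$\|\widehat g\|_n\ge\frac{c_1\tau}{2\mu}=60c_1s\tau\ge60c_1\sqrt\tau .$$

Since $\|g_*\|_n\le c_1\sqrt\tau$, we again find $\operatorname{err}[\widehat\Theta]\ge c\tau$. ∎

### G. Proof of Proposition 2

*Part (i).* For inputs of norm at most $v$, the upper bound of Theorem 1 holds with an additional factor $v$. To see this, replace the activations by $z\mapsto f^j[vz]/v$.

Assign each sample to the smallest $k\ge0$ with $\|x_i\|_2\le v_k:=2^k\overline v_2$. This gives at most $C\log n$ nonempty groups, whose sizes satisfy $\sum_kn_kv_k^2\le5n\overline v_2^2$. The effective noise is subadditive over the groups, and $\sqrt n\rho$ is increasing in $n$ up to a constant factor. Theorem 1 with $t^2=2\log n$ and a union bound therefore give

$$r^\circ\le C\bigl(\sqrt n\rho+\sqrt{m+\log n}\bigr)\sum_kv_k\sqrt{n_k}.$$

By the Cauchy–Schwarz inequality, the sum is at most $C\overline v_2\sqrt{n\log n}$.

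*Part (ii), upper bound.* We use generic chaining for compositions, in the spirit of Maurer (2016) and Boedihardjo (2024). Let $T$ be the class of maps $x\mapsto Ax$ with $A\in\mathbb R^{D\times d}$ feasible. These maps send $[-1,1]^d$ into $B$. The Gaussian width of $T$ with respect to $\|\cdot\|_n$ is

$$\frac1{\sqrt n}E\max_{k\le d}\Bigl\|\sum_ix_{ik}G_i\Bigr\|_2\le\sqrt D+\sqrt{2\log d},$$

where the $G_i$ are independent standard normal vectors in $\mathbb R^D$. The majorizing measure theorem (Talagrand, 2014, Chapter 2) provides sets $T_k\subset T$ with $|T_k|\le2^{2^k}$ and

$$\sup_{z\in T}\sum_{k\ge0}2^{k/2}\operatorname{dist}[z,T_k]\le C\bigl(\sqrt D+\sqrt{\log d}\bigr).$$

Let $\Phi$ be a class of 1-Lipschitz functions on $\mathbb R^D$ that vanish at $0$. Suppose that for every $z\in T$, the class $\Phi\circ z$ is covered by $2^{2^k}$ balls of radius $\eta_k$. The union of these covers over $z\in T_k$ has at most $2^{2^{k+1}}$ centers, and it approximates each $\phi\circ z$ within $\operatorname{dist}[z,T_k]+\eta_k$. The generic chaining bound gives

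$$E\sup_{\phi\in\Phi,\,z\in T}|\langle u,\phi\circ z\rangle_n|\le\frac C{\sqrt n}\Bigl(\sqrt D+\sqrt{\log d}+\sum_{k\ge0}2^{k/2}\eta_k\Bigr).\tag{8}$$

First, let $D=p^1$, and let $\Phi$ consist of the networks' remaining parts. Apply Proposition 1 with the inputs $f^1[z[x_i]]$, or Lemma 1 if $l=1$. This allows $\eta_k=\min\{1,Cp2^{-k}\}$, and (8) yields $Er^\circ/n\le C\sqrt{(p+\log d)/n}$.

Second, let $D=\lceil\log n\rceil$. The matrix $(\Theta^0x_1,\dots,\Theta^0x_n)/\sqrt n$ has nuclear norm at most one. Projecting it onto its $D$ leading left singular vectors thus changes it by at most $D^{-1/2}$ in Frobenius norm. Hence, every $g\in\mathcal G$ is within $D^{-1/2}$ of some $\phi\circ z$ with $z\in T$, where $\Phi$ now contains all 1-Lipschitz functions that vanish at $0$.

For feasible $A$, the set $A[-1,1]^d$ has Gaussian width at most one. By Sudakov's inequality, it is covered by $e^{C/\epsilon^2}$ balls of radius $\epsilon$. Lemma 3 then allows $\eta_k=C/\sqrt{k+1}$. Subdividing the balls of level $k-1$ in $\mathbb R^n$ improves this to $\eta_k=C(k+1)^{-1/2}2^{-2^{k-1}/n}$. The sum in (8) is then at most $C\sqrt{n/\log n}$, so that

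$$Er^\circ/n\le C\bigl(1/\sqrt{\log n}+\sqrt{\log[d]/n}\bigr).$$

*Part (ii), lower bound.* We use replicated designs with $a=0$. Take $N=\min\{\lfloor\log_2d\rfloor,\lfloor n/2\rfloor\}$ points in $\{0,1\}^d$ whose coordinates run through all binary patterns. ReLU networks attain these patterns with $\mu=1$, and (4) gives the lower bound $c\sqrt{\log[d]/n}$.

It remains to obtain $c\sqrt{q/n}$ for $q$ from (5), and we can assume that $q\ge26$. Keep $F$, $Q$, and $b$ from the proof of Lemma 4. Let $s\in[b,2b)$ be a power of two, and let $\zeta_1,\dots,\zeta_s\in\{\pm1\}^s$ be orthogonal. Use the $N=Qs\le n/2$ sign vectors $(\zeta_k,\sqrt{8b}\,\xi_i,1)$, padded with zeros.

Let $\Theta^0$ be $1/(5\sqrt s)$ times the block-diagonal matrix with blocks

$$\frac1s\sum_{k=1}^sw_{\omega^k}\zeta_k^\top,\qquad\frac{I_{8b}}{\sqrt{8b}},\qquad1.$$

The first block has $s$ columns and Frobenius norm one. The three $\|\cdot\|_{2,1}$-norms therefore sum to at most $\sqrt s+\sqrt{8b}+1\le5\sqrt s$, so $\Theta^0$ is feasible. The network takes the values $\omega^k_i/(30\sqrt s)$, and (4) with $\mu=1/(30\sqrt s)$ gives $Er^\circ/n\ge c\sqrt{Q/n}\ge c\sqrt{q/n}$. ∎

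## References

- Alvarez, J. and Salzmann, M. (2016). Learning the number of neurons in deep networks. *NeurIPS*.
- Ball, K. and Pajor, A. (1990). The entropy of convex bodies with "few" extreme points. In *Geometry of Banach Spaces*. Cambridge Univ. Press.
- Bartlett, P., Foster, D., and Telgarsky, M. (2017). Spectrally-normalized margin bounds for neural networks. arXiv:1706.08498.
- Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97.
- Boedihardjo, M. (2024). Sharp bounds for max-sliced Wasserstein distances. Preprint.
- Daniely, A. and Granot, E. (2022). On the sample complexity of two-layer networks: Lipschitz vs. element-wise Lipschitz activation. arXiv:2211.09634.
- Douady, A. and Oesterlé, J. (1980). Dimension de Hausdorff des attracteurs. *C. R. Acad. Sci. Paris* 290.
- Golowich, N., Rakhlin, A., and Shamir, O. (2018). Size-independent sample complexity of neural networks. arXiv:1712.06541.
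- Kolmogorov, A. and Tikhomirov, V. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- Lederer, J. (2022). Statistical guarantees for sparse deep learning. arXiv:2212.05427.
- Magen, R. and Shamir, O. (2023). Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.
- Maurer, A. (2016). A chain rule for the expected suprema of Gaussian processes. *Theoret. Comput. Sci.* 650.
- Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Sellke, M. (2023). On size-independent sample complexity of ReLU networks. arXiv:2306.01992.
- Talagrand, M. (2014). *Upper and Lower Bounds for Stochastic Processes*. Springer.
- van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge Univ. Press.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge Univ. Press.
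- *A sample complexity bound for deep neural networks with Frobenius and operator norm constraints* (2026). arXiv:2612.08890.
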